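# Regularity and singularities of low bending and low distortion encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Braunsmann, Rajković, Rumpf and Wirth regularize encoders from an $m$-dimensional data manifold into $\mathbb R^l$ by a bending energy and a singular distortion penalty. They obtain minimizers in $H^2$ and observe smooth latent manifolds in experiments. We develop an interior regularity theory for this loss.

For $m=2$ and $l\ge4$, every minimizer is a smooth immersion, and on closed surfaces the estimates do not depend on $l$. For every other pair with $m\ge2$ and $l\ge 2m-1$, some minimizer on a Euclidean ball, with prescribed boundary values, fails to be an immersion. For $m\ge3$ a single singular map is minimizing in all of these latent dimensions.

For all $m\ge 2$ and $l\ge4$, minimizers are of class $C^{1,1/2}$, and this exponent is optimal when $m$ is large and $l\ge m$. For $m\le5$ and $l\ge5$ they are smooth immersions outside a closed null set, which fails on certain flat tori for every $m\ge6$. The regularity proofs rest on random perturbations and on the superharmonicity of the singular term for $l\ge4$.

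## 1 Introduction

An encoder $\phi$ represents a data manifold $M$ by its image in a latent space $\mathbb R^l$. Computations on latent codes, such as interpolation, work best when $\phi$ is smooth and loses no tangent direction of $M$. Isometry alone does not give smoothness, as the Nash–Kuiper theorem shows. Braunsmann, Rajković, Rumpf and Wirth [BRRW21] therefore combine a distortion loss with a bending loss. For dense sampling and vanishing sampling radius, their loss is the average of

$$|D\phi\,v|^2+|D\phi\,v|^{-2}-2+\lambda\,|\operatorname{Hess}\phi(v,v)|^2$$

over all unit tangent vectors $v$. The last term is meant to produce smoothness, and the negative power is meant to prevent collapse.

Whether they do so is not settled in [BRRW21]. Minimizers are found there in $H^2$, while the consistency estimate for the sampled loss uses three derivatives. The later paper [BRRW24] proves variational convergence of the sampled loss for a penalty that stays bounded at zero. To our knowledge, no regularity result is available for the singular loss.

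The obstacle is familiar from nonlinear elasticity. For a surface, the singular term averages to the reciprocal of the Jacobian. Without a lower bound on the Jacobian, even the Euler–Lagrange equation is not available, and such bounds are a well-known difficulty for elastic minimizers [Ba02]. Healey and Krömer [HK09] obtain one for second-gradient energies that control the $W^{2,p}$ norm with $p>m$ and a sufficiently high negative power of the Jacobian. Their bound holds for every map of finite energy. Here $p=2$, and Whitney's cross-cap [Wh44] has finite energy, so a proof has to use minimality.

We compare a minimizer with random perturbations of it. Averaging over competitors or over directions of the target is an established tool for sphere-valued harmonic maps [SU84, HKL86, KS24]. The additional fact used here is that $|w|^{-2}$ is superharmonic on $\mathbb R^l$ for $l\ge4$. Isotropic noise of any size therefore cannot increase the singular term on average, however degenerate the encoder is. The resulting Hölder exponents have the same form as those for scalar energies with negative powers [DS23].

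To certify that our singular examples are minimizing, we use convexity in the pulled-back metric, as in semidefinite approaches to manifold learning [WS06]. We combine it with Hardy's inequality, as is done for harmonic maps and Ginzburg–Landau vortices in [JK83, INSZ20].

**Contribution.** A minimizer below is a map whose loss cannot be lowered by compactly supported perturbations. On a closed manifold these are the minimizers of [BRRW21].

- For **surfaces** and $l\ge4$, every minimizer is a smooth immersion (Theorem 2). This includes the latent dimension $l=2m$ suggested in [BRRW21]. The statement fails for $l=3$ (Proposition 4).
- For **every $m\ge3$**, there is a map on a Euclidean ball with a cross-cap singularity that is the unique minimizer for its boundary values in every $\mathbb R^l$, $l\ge2m-1$. For $m=3$ its second derivatives are unbounded (Theorem 4). Enlarging the latent space thus does not restore interior regularity.
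- For all $m\ge2$ and $l\ge4$, minimizers are of class **$C^{1,1/2}$** (Theorem 1). The exponent cannot be improved for large $m$ and $l\ge m$ (Proposition 5).
- For $m\le5$ and $l\ge5$, minimizers are smooth immersions **almost everywhere**, and for $m=3$ the singular set has dimension at most one (Theorem 3). For $m\ge6$ and $l\ge 2m-2$ it can be all of a closed manifold (Proposition 6).

The examples with $m\le5$ have prescribed boundary values. We do not decide whether singular minimizers with $l\ge2m$ also occur on closed manifolds of dimension three, four or five.

Section 2 introduces the loss and the comparison principle. Section 3 proves the regularity theorems, and Section 4 constructs the singular minimizers.

## 2 A comparison principle for the low bending and low distortion loss

**The loss functional.** Let $(M,g)$ be a smooth Riemannian manifold without boundary, of dimension $m\ge2$. It may be closed or open, for instance the interior of a compact manifold with boundary. Let $\nu$ be the uniform probability measure on the unit sphere of $T_xM$. For a linear map $A:T_xM\to\mathbb R^l$ we write $|A|$ for the Frobenius norm and $\sigma_1\ge\dots\ge\sigma_m\ge0$ for the singular values, and we set

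$$F(A)=\int|Av|^{-2}\,d\nu(v),\qquad \Gamma(A)=\tfrac1m|A|^2+F(A)-2\ \ge 0 .$$

Fix weights $a>0$ and $b\ge0$. The loss on an open set $U\Subset M$ is

$$\mathcal E(\phi;U)=\int_U\Gamma(D\phi)+a|\operatorname{Hess}\phi|^2+b|\Delta\phi|^2\,dV .\tag{1}$$

The bending term appears in [BRRW21] both as $\frac\lambda2|\operatorname{Hess}\phi|^2$ and as

$$\lambda\int|\operatorname{Hess}\phi(v,v)|^2d\nu=\tfrac{\lambda}{m(m+2)}\big(2|\operatorname{Hess}\phi|^2+|\Delta\phi|^2\big).$$

These expressions differ in general, and (1) covers both. The quadratic part of the loss,

$$\mathcal Q(u;U)=\int_U a|\operatorname{Hess}u|^2+b|\Delta u|^2+\tfrac1m|Du|^2\,dV,$$

is defined for maps into any Euclidean space. We omit $U$ when it is clear.

We call $\phi\in H^2_{\rm loc}(M;\mathbb R^l)$ a *minimizer* if, for all open $U\Subset M$ and all $u\in H^2_0(U;\mathbb R^l)$,

$$\mathcal E(\phi;U)<\infty\quad\text{and}\quad\mathcal E(\phi;U)\le\mathcal E(\phi+u;U).$$

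If $M$ is closed, $U=M$ is allowed.

**Conventions for local estimates.** In Sections 2 and 3 we fix a compact set $K$ and an open set $U_0$ with $K\subset U_0\Subset M$. We choose $R\le\frac12$ so that for each $x_0\in K$ the ball $B_{2R}=B_{2R}(x_0)$ lies in $U_0$ and has normal coordinates $x$ with $\frac12I\le g\le2I$. Coordinate derivatives are written $\partial$. Positive constants $c,C$ may depend on $g,K,U_0,a,b$ and on an upper bound for $\mathcal E(\phi;U_0)$. They never depend on $l$.

Let $v_{(n)}$ be the projection of $v$ onto the first $n$ right singular vectors of $A$. For unit vectors $v$ we have $\sigma_n|v_{(n)}|\le|Av|\le\sigma_1|v_{(n)}|+\sigma_{n+1}$. For $0<s\le1$ this gives

$$\nu\{|Av|\le s\}\le C(s/\sigma_n)^n\qquad(1\le n\le m),\tag{2}$$

$$\nu\{|Av|\le\sigma_1s+\sigma_{n+1}\}\ge c\,s^n\qquad(0\le n<m).\tag{3}$$

**Random perturbations.** The next proposition lets us truncate the singular term of a competitor, at a quadratic price.

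**Proposition 1 (comparison principle).** *Let $l\ge4$ and let $\phi$ be a minimizer. For every open $U\Subset M$, $u\in H_0^2(U;\mathbb R^l)$ and $\theta\in H^2_0(U;\mathbb R^m)$,*

$$\mathcal Q(\phi)+\int_UF(D\phi)\,dV\le\mathcal Q(\phi+u)+\mathcal Q(\theta)+\int_U\!\int\min\big\{|D(\phi+u)v|^{-2},\,2|D\theta\,v|^{-2}\big\}\,d\nu\,dV .$$

*Proof.* The function $|w|^{-2}$ has Laplacian $-2(l-4)|w|^{-4}$ away from the origin and tends to $+\infty$ there, so it is superharmonic on $\mathbb R^l$. Its mean over the sphere with centre $w$ and radius $\rho$ is thus at most $|w|^{-2}$. This mean is symmetric in $|w|$ and $\rho$, so it is also at most $\rho^{-2}$.

Let $Z$ be a centred Gaussian vector in $\mathbb R^l$ with covariance $I/l$. Since $\mathbb E|Z|^{-2}=l/(l-2)\le2$, we obtain

$$\mathbb E\,|w+tZ|^{-2}\le\min\{|w|^{-2},\,2t^{-2}\}\qquad(w\in\mathbb R^l,\ t\ge0).\tag{4}$$

Let $\Xi$ be an $l\times m$ matrix whose columns are independent copies of $Z$. Then $\mathbb E\,\Xi=0$ and $\mathbb E\,\Xi^T\Xi=I$, and $\Xi\xi$ has the law of $|\xi|Z$. Taking expectations in $\mathcal E(\phi)\le\mathcal E(\phi+u+\Xi\theta)$ gives, by Tonelli's theorem,

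$$\mathcal Q(\phi)+\int_UF(D\phi)\,dV\le\mathcal Q(\phi+u)+\mathcal Q(\theta)+\int_U\!\int\mathbb E\,\big|D(\phi+u)v+|D\theta\,v|Z\big|^{-2}d\nu\,dV.\tag{5}$$

Now apply (4). ∎

**Strongly compressed directions are rare.** Finite energy bounds the measure of $\{|D\phi\,v|\le s\}$ by $Cs^2$. Minimality improves this to $s^4$ times a capacity.

**Proposition 2 (level set estimate).** *Let $l\ge4$, let $\phi$ be a minimizer, and let $\eta\in C_c^\infty(B_{2R})$ equal one on $B_r$. Then, for all $s>0$,*

$$\int_{B_r}\nu\{|D\phi\,v|\le s\}\,dV\le22\,s^4\,\mathcal Q(\eta x).\tag{6}$$

*If $l\ge5$, then also $\int_{B_r}\int|D\phi\,v|^{-4}\,d\nu\,dV<\infty$.*

*Proof.* Apply Proposition 1 with $u=0$ and $\theta=4s\,\eta x$. On $B_r$ we have $2|D\theta\,v|^{-2}\le\frac14s^{-2}$. Elsewhere we bound the minimum by its first entry. Hence

$$\int_{B_r}\!\int\big(|D\phi\,v|^{-2}-\tfrac14s^{-2}\big)_+\,d\nu\,dV\le16s^2\mathcal Q(\eta x),$$

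and (6) follows.

For the second claim take $u=0$ and $\theta=t\eta x$ in (5). With $w=D\phi\,v$ and $\rho=|D(\eta x)v|$, this gives

$$\iint t^{-2}\big(|w|^{-2}-\mathbb E|w+t\rho Z|^{-2}\big)\,d\nu\,dV\le\mathcal Q(\eta x).$$

The integrand is nonnegative by (4). Almost everywhere $w\ne0$, and there Taylor expansion shows that the integrand tends to $\frac{l-4}{l}\rho^2|w|^{-4}$ as $t\to0$. The claim follows from Fatou's lemma. ∎

## 3 Regularity of optimal encoders

**Hölder continuity of the differential.** Let $\mathcal L$ be the scalar operator associated with $\mathcal Q$. It has smooth coefficients and principal part $(a+b)\Delta^2$, and it annihilates constants. Whenever the integral is finite, we set

$$W(A)=\int|Av|^{-4}\,v\otimes v\,d\nu(v).$$

**Theorem 1 (regularity in every dimension).** *Let $l\ge4$ and let $\phi$ be a minimizer.*

1. *$\phi\in C^{1,1/2}_{\rm loc}(M)$.*
2. *$\phi$ is locally $C^{1,2/3}$ where $\operatorname{rank}D\phi\ge1$, and locally $C^{1,\alpha}$ for every $\alpha<1$ where $\operatorname{rank}D\phi\ge2$.*
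3. *$\phi$ is smooth where $\operatorname{rank}D\phi=m$.*

*The corresponding norms of $D\phi$ on $K$ are bounded independently of $l$. In parts 2 and 3 the bounds also depend on a positive lower bound on $U_0$ for the relevant singular value.*

*Proof.* We prove parts 1 and 2 together. Let $n\in\{0,1,2\}$, and if $n\ge1$ assume $\sigma_n(D\phi)\ge\delta>0$ on $U_0$. Once part 1 is known, this holds near every point of rank at least $n$. For $n=0$ set $\delta=1$.

Put $\beta=2-n$ if $n\le1$, and let $\beta\in(0,1)$ be arbitrary if $n=2$. We show that $D\phi$ is Hölder continuous with exponent $\alpha=2/(2+\beta)$.

Define $F_t(A)=\int\min\{|Av|^{-2},4t^{-2}\}\,d\nu$. If $n=0$, or if $\sigma_n(A)\ge\delta/2$, then (2) gives for $t\le1$

$$F_t(A)\le1+C\int_1^{4/t^2}y^{-n/2}\,dy\le Ct^{-\beta}.\tag{7}$$

*Step 1: $\phi$ almost minimizes $\mathcal Q$.* For $r\le R$ let $h=\phi+u$ minimize $\mathcal Q(\cdot\,;B_r)$ over $u\in H^2_0(B_r;\mathbb R^l)$. By orthogonality,

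$$X:=\mathcal Q(u)=\mathcal Q(\phi;B_r)-\mathcal Q(h;B_r).$$

Take $\eta\in C_c^\infty(B_{2r})$ with $\eta=1$ on $B_r$ and $|\partial^j\eta|\le Cr^{-j}$ for $j\le 2$. Apply Proposition 1 on $B_{2r}$ with $\theta=t\eta x$. Outside $B_r$ we bound the minimum by its first entry, which cancels against the left-hand side. We obtain

$$X\le Ct^2r^{m-2}+\int_{B_r}F_t(Dh)\,dV.$$

Where $|Du|\le\delta/2$, estimate (7) applies to $Dh$. The rest of $B_r$ has volume at most $C\int|Du|^2\le Cr^2X$ by Poincaré's inequality, and there we use $F_t\le4t^{-2}$. Thus

$$X\le Ct^2r^{m-2}+Ct^{-\beta}r^m+Ct^{-2}r^2X .$$

Choose $t=r^\alpha$. Since $\alpha<1$, the last term can be absorbed for $r$ below some $r_1>0$, and then

$$X\le Cr^{m-2+2\alpha}.\tag{8}$$

*Step 2: decay of the energy.* The density of $\mathcal Q$ is comparable to $e(h)=|\partial^2h|^2+|\partial h|^2$. Let $\ell$ be the coordinate-affine map for which $h-\ell$ and $\partial(h-\ell)$ have mean zero on $B_r$. Then $\mathcal L(h-\ell)=-\mathcal L\ell$, and each derivative of the right-hand side is bounded by $C|\partial\ell|$. Scaled interior elliptic estimates give

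$$\sup_{B_{r/2}}\big(r^{-2}|\partial(h-\ell)|^2+|\partial^2h|^2\big)\le Cr^{-m-4}\int_{B_r}|h-\ell|^2+Cr^4|\partial\ell|^2 .$$

By Poincaré's inequality, $\sup_{B_{r/2}}e(h)\le Cr^{-m}\int_{B_r}e(h)$. These estimates hold for each component and can be summed, so $C$ does not depend on $l$. Together with (8) they give, for $\rho\le r\le r_1$,

$$\mathcal Q(\phi;B_\rho)\le2\mathcal Q(h;B_\rho)+2X\le C(\rho/r)^m\mathcal Q(\phi;B_r)+Cr^{m-2+2\alpha}.$$

Since $m-2+2\alpha<m$, the standard iteration lemma [Gi83, Ch. III, Lemma 2.1] yields $\mathcal Q(\phi;B_\rho)\le C\rho^{m-2+2\alpha}$. Morrey's Dirichlet growth theorem, applied to $\partial\phi$, proves parts 1 and 2.

*Step 3: smoothness.* On the open set where $D\phi$ is injective, small smooth variations keep it injective. Each component therefore satisfies

$$\mathcal L\phi_j+\operatorname{div}\big(W(D\phi)\operatorname{grad}\phi_j\big)=0 .\tag{9}$$

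The coefficient $W(D\phi)$ is a smooth function of the positive definite matrix $D\phi^TD\phi$. If $D\phi\in C^{k,1/2}$, Schauder theory for the linear equation (9) gives $\phi_j\in C^{k+3,1/2}$. It also bounds the corresponding local norm of $D\phi_j$ by $C\|D\phi_j\|_{L^2}$. Summing the squares over $j$ and iterating proves part 3. ∎

**Surfaces.** In dimension two a point has zero capacity. A degenerate point can then be removed at a bending cost smaller than the gain in distortion, and the exponents of Theorem 1 are exactly those needed to see this.

**Theorem 2 (optimal encoders of surfaces are smooth immersions).** *Let $m=2$ and $l\ge4$. Then every minimizer is a smooth immersion. If $M$ is closed, there are positive constants $c$ and $C_k$, depending only on $(M,g)$, $a$, $b$ and the order $k$, such that every minimizer satisfies*

$$\sigma_2(D\phi)\ge c\quad\text{on }M,\qquad\|D\phi\|_{C^k(M)}\le C_k .$$

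*Proof.* Let $\chi$ be a smooth function that vanishes on $(-\infty,\frac12]$ and equals one on $[1,\infty)$. For $r\le R^2$ put $\eta(x)=\chi(\log|x|/\log r)$. Then $\eta=1$ on $B_r$ and $\eta=0$ outside $B_{\sqrt r}$. Moreover $|\partial(\eta x)|\le C$, while $\partial^2(\eta x)$ vanishes on $B_r$ and is bounded by $C/(|x||\log r|)$ elsewhere. Hence

$$\mathcal Q(\eta x)\le Cr+\frac C{|\log r|^2}\int_r^{\sqrt r}\frac{d\rho}\rho\le\frac C{|\log r|}.\tag{10}$$

We show, first for $n=0$ and then for $n=1$, that $\sigma_{n+1}(D\phi)\ge c$ on compact sets. In either case Theorem 1 shows that $D\phi$ is locally Hölder continuous with exponent $\alpha=2/(4-n)$. For $n=1$ this uses the conclusion for $n=0$.

Suppose that $x_0\in K$ and $\sigma_{n+1}(D\phi(x_0))\le r^\alpha$ for some $r\le R^2$. Then $\sigma_{n+1}(D\phi)\le Cr^\alpha$ and $\sigma_1(D\phi)\le C$ on $B_r$. By (3),

$$\nu\{|D\phi\,v|\le Cr^\alpha\}\ge c\,r^{n\alpha}\qquad\text{at every point of }B_r .$$

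Inserting this and (10) into (6) gives

$$c\,r^{2+n\alpha}\le\frac{C\,r^{4\alpha}}{|\log r|}.$$

Since $2+n\alpha=4\alpha$, we get $|\log r|\le C$. The supposition therefore fails for a fixed small $r$, which is the required lower bound.

Thus $D\phi$ is injective everywhere, and $\phi$ is smooth by Theorem 1. For closed $M$ take $K=U_0=M$. The loss of a fixed smooth immersion into $\mathbb R^4$ bounds the loss of all minimizers with $l\ge4$, so the constants are uniform. ∎

On a closed surface, an optimal encoder is consequently bi-Lipschitz on all balls of a fixed radius. The code of a point on a short geodesic differs from the corresponding linear interpolant by at most $C\,d_M(x,y)^2$. On a closed manifold of any dimension, Theorem 1 gives the bound $C\,d_M(x,y)^{3/2}$. Theorem 2 also applies in the interior of the hemisphere used for the sundial experiment of [BRRW21].

**The singular set in higher dimensions.** Let $\Sigma=\{\operatorname{rank}D\phi<m\}$. By Theorem 1 this set is closed, and $\phi$ is a smooth immersion on its complement.

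**Theorem 3 (size of the singular set).** *Let $m\ge3$ and $l\ge4$, and let $\phi$ be a minimizer.*

1. *The set $\{\operatorname{rank}D\phi\le2\}$ has Hausdorff dimension at most $m-2$. In particular, $\dim\Sigma\le1$ if $m=3$.*
2. *If $m\le5$ and $l\ge5$, then $\Sigma$ has measure zero.*

*Proof.* For $n\le2$, the set $\{\operatorname{rank}D\phi=n\}$ is a countable union of compact sets, each contained in a small coordinate ball. Let $N_r$ be the $r$-neighbourhood of one of them, and let $\alpha$ be an exponent that Theorem 1 provides near it.

For small $r$ we have $\sigma_{n+1}(D\phi)\le Cr^\alpha$ on $N_r$. Estimates (3) and (6), with a fixed cutoff $\eta$, give $V(N_r)\le Cr^{(4-n)\alpha}$. The exponent equals $2$ for $n=0,1$ and is arbitrarily close to $2$ for $n=2$. This proves part 1.

If $A$ is not injective, then $|Av|\le\sigma_1|v_{(m-1)}|$, so $\int|Av|^{-4}d\nu=\infty$ when $m\le5$. Part 2 now follows from the second claim of Proposition 2. ∎

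## 4 Singular optimal encoders

In this section $U$ is a Euclidean ball centred at the origin or a flat torus. Put $\kappa=a+b$ and $T(A)=AW(A)-\frac1mA$. Equation (9) becomes

$$\kappa\Delta^2\phi+\operatorname{div}T(D\phi)=0.\tag{11}$$

**A certificate of minimality.** Given $\phi$, define the quadratic form

$$\mathcal W(u)=\int_U\!\int|Du\,v|^2\,|D\phi\,v|^{-4}\,d\nu\,dx .$$

We regard $\mathbb R^{l_0}$ as a subspace of $\mathbb R^l$ for $l\ge l_0$.

**Proposition 3 (minimality in all larger latent spaces).** *Let $\phi\in H^2(U;\mathbb R^{l_0})$ have finite loss and solve (11) in distributions. Suppose that $\mathcal W\le\mathcal Q$ on $H^2_0(U)$. Then, for every $l\ge l_0$ and $u\in H_0^2(U;\mathbb R^l)$,*

$$\mathcal E(\phi+u)-\mathcal E(\phi)\ge\mathcal Q(u)-\mathcal W(u)\ge0 .$$

*Proof.* We have $\mathcal W(\phi)=\int F(D\phi)<\infty$. By the Cauchy–Schwarz inequality, the bilinear form $\mathcal W(\phi,u)$ is continuous in $u\in H^2_0$. Equation (11) and density give $\mathcal Q(\phi,u)=\mathcal W(\phi,u)$.

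Apply the inequality $1/y\ge2/y_0-y/y_0^2$ with $y=|D(\phi+u)v|^2$ and $y_0=|D\phi\,v|^2$. After integration,

$$\int F(D\phi+Du)\ge\int F(D\phi)-2\mathcal W(\phi,u)-\mathcal W(u).$$

Adding $\mathcal Q(\phi+u)=\mathcal Q(\phi)+2\mathcal Q(\phi,u)+\mathcal Q(u)$ proves the claim. ∎

On a ball with $m\ge3$, Hardy's inequality gives, for $u\in H_0^2$,

$$\mathcal Q(u)\ge\kappa\int|D^2u|^2\ge\kappa\,\frac{(m-2)^2}4\int\frac{|Du|^2}{|x|^2}.$$

A solution of (11) with finite loss is therefore the unique minimizer for its boundary values, in every larger latent space, as soon as

$$W(D\phi(x))\le\frac{\kappa(m-2)^2}{8|x|^2}\,I .\tag{12}$$

**Cross-caps that additional dimensions do not remove.** Write $x=(y,z)\in\mathbb R^{m-1}\times\mathbb R$. Whitney's cross-cap is

$$\Phi_0(y,z)=(y,\;zy,\;z^2)\in\mathbb R^{2m-1}.$$

Appending any nonzero multiple of $z$ turns it into an immersion in $\mathbb R^{2m}$. For $m\ge3$ this need not lower the loss.

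**Theorem 4 (a singular minimizer in every dimension $m\ge3$).** *Let $m\ge3$. There are a ball $U\subset\mathbb R^m$ and a map $\phi\in H^2\cap C^1(U;\mathbb R^{2m-1})$ with the following properties.*

1. *For every $l\ge2m-1$, it is the unique minimizer of $\mathcal E$ in $\phi+H_0^2(U;\mathbb R^l)$.*
2. *It is an immersion on $U\setminus\{0\}$, and $D\phi(0)$ has rank $m-1$.*
3. *If $m=3$, then $|D\phi(x)-D\phi(0)|\ge c|x|\sqrt{\log(1/|x|)}$ near the origin.*

*Proof.* We set $\phi(x)=r_*\Phi(x/r_*)$ on the ball of radius $r_*$, and $\varepsilon=r_*^2/\kappa$. Then (11) reads

$$\Delta^2\Phi=-\varepsilon\operatorname{div}T(D\Phi)\quad\text{in }B_1.\tag{13}$$

We solve this equation for small $\varepsilon$. In Steps 1 to 4, constants do not depend on $\varepsilon$.

*Step 1: bounds for the stress.* On $\bar B_1$ we have $\sigma_{m-1}(D\Phi_0)\ge1$ and $\sigma_m(D\Phi_0(x))\ge4c_0|x|$ for some $c_0\in(0,\frac14]$. Let $\mathcal A$ be the set of matrices within distance $\frac12$ of $D\Phi_0(\bar B_1)$. For injective $A\in\mathcal A$ we have $|Av|^2\ge c(|v_{(m-1)}|^2+\sigma_m^2)$. Integration over the sphere gives

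$$|W(A)|\le C\sigma_m^{-2},\qquad|T(A)|\le C+\int|Av|^{-3}d\nu\le C\sigma_m^{-p},\tag{14}$$

where $p=1$ if $m=3$ and $p=\frac12$ if $m\ge4$.

Let $\zeta:[0,\infty)\to[0,1]$ be continuous, zero on $[0,c_0/2]$ and one on $[c_0,\infty)$. The truncated stress

$$\tilde T(x,A)=\zeta\big(\sigma_m(A)/|x|\big)\,T(A)$$

is continuous in $A\in\mathcal A$ for $x\ne0$. By (14), $|\tilde T(x,A)|\le C_0|x|^{-p}$.

*Step 2: solution of the truncated equation.* Let $(O,\pm1)\in O(m-1)\times\{\pm1\}$ act on $\mathbb R^m$ by $(Oy,\pm z)$ and on $\mathbb R^{2m-1}$ by $\operatorname{diag}(O,\pm O,1)$. Then $\Phi_0$ is equivariant.

Let $\mathcal K$ be the set of equivariant matrix fields $\tau$ on $B_1$ with $|\tau|\le C_0|x|^{-p}$, extended by zero. It is a closed, bounded, convex subset of $L^q$ for $q=m-\frac12$. With $N$ the radial fundamental solution of $\Delta^2$, define

$$\Phi_\tau=\Phi_0-\varepsilon\operatorname{div}(N*\tau).$$

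By the Calderón–Zygmund estimates, $\tau\mapsto\Phi_\tau$ is a continuous affine map from $L^q$ to $W^{3,q}(B_1)$. The latter space embeds compactly in $C^1(\bar B_1)$. For small $\varepsilon$, all values of $D\Phi_\tau$ lie in $\mathcal A$.

By dominated convergence, $\tau\mapsto\tilde T(\cdot,D\Phi_\tau)$ is then a continuous map of $\mathcal K$ into itself with precompact image. Schauder's theorem provides a fixed point $\tau$, which is continuous away from the origin. Put $\Phi=\Phi_\tau$. We shall prove that

$$\sigma_m(D\Phi(x))\ge c_0|x|\quad\text{on }B_1,\tag{15}$$

so that the truncation is inactive.

*Step 3: expansion at the origin.* Let $\tau_i$ denote the columns of $\tau$, and set

$$P_{jk}(r)=\partial_{jk}\Phi_0-\varepsilon\sum_i\int_{r<|\xi|<1}(\partial_{ijk}N)(-\xi)\,\tau_i(\xi)\,d\xi .$$

For $|x|=r$ we claim that

$$\partial_k\Phi(x)=\partial_k\Phi(0)+\sum_jP_{jk}(r)x_j+O(\varepsilon r).\tag{16}$$

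Indeed, the error is the integral of $-\varepsilon\tau_i(\xi)$ against

$$\partial_{ik}N(x-\xi)-\partial_{ik}N(-\xi)-\mathbf 1_{|\xi|>r}\sum_jx_j\,\partial_{ijk}N(-\xi),$$

summed over $i$. We have $|\tau|\le C_0/|\xi|$ and $|\partial^jN|\le C|\cdot|^{4-m-j}$ for $2\le j\le 4$. On $|\xi|<2r$, each of the three terms contributes $O(\varepsilon r)$. On $|\xi|\ge2r$, their combination is at most $Cr^2|\xi|^{-m}$, which again contributes $O(\varepsilon r)$.

Equivariance forces $D\Phi(0)x=(\mu_0y,0,0)$ with $\mu_0=1+O(\varepsilon)$, and

$$\tfrac12\sum_{j,k}P_{jk}(r)x_jx_k=\big(0,\ \mu_1(r)\,zy,\ \tfrac12\mu_2(r)z^2+\mu_3(r)|y|^2\big).$$

For $\Phi_0$ itself these coefficients are $(\mu_1,\mu_2,\mu_3)=(1,2,0)$. Moreover,

$$|P(r)-D^2\Phi_0|\le C\varepsilon\int_r^1\rho^{-p}\,d\rho.\tag{17}$$

Suppose that $\varepsilon$ and the right-hand side of (17) are small. Then (16) shows that $D\Phi(x)$ is within $c_0r$ of $\operatorname{diag}(\mu_0I,I,1)\,D\Phi_0(x)$, which implies (15) at radius $r$. This covers all radii if $m\ge4$. If $m=3$, it covers $r\ge r_0$, provided that $\varepsilon|\log r_0|$ is small.

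*Step 4: the critical dimension $m=3$.* Here $\mu_1$ and $\mu_2$ can drift without bound as $r\to0$, and we must show that they drift away from zero. Define

$$f_1(k)=\frac12\int_0^1\frac{(1-t^2)(1-3t^2)}{1-t^2+k^2t^2}\,dt,\qquad f_2(k)=3k\int_0^1\frac{t^2(1-t^2)}{1-t^2+k^2t^2}\,dt .$$

We need three properties of these functions.

- $f_1(k)>0$ for all $k>0$. Indeed, $1-3t^2$ is decreasing with mean zero, and the weight multiplying it is strictly decreasing.
- $f_2(1)=\frac25>\frac2{15}=f_1(1)$.
- $f_2(k)\le2/k$, while $kf_1(k)\to\pi/4$ as $k\to\infty$. We can therefore fix $\Lambda>2$ with $f_2(\Lambda)<\Lambda f_1(\Lambda)$.

Let

$$\mathcal C=\{(\mu_1,\mu_2):\ \mu_1\ge\tfrac12,\ \ \mu_1\le\mu_2\le\Lambda\mu_1\}.$$

Consider a radius $r\le r_0$ at which $(\mu_1,\mu_2)\in\mathcal C$, and a point with $|x|=r$. We write $o(1)$ for quantities that tend to zero with $\max(r_0,\varepsilon)$, uniformly over such points.

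Put $\bar w=(\mu_1y,\mu_2z)\in\mathbb R^3$. Then $\mu_1r\le|\bar w|\le\Lambda\mu_1r$, and $|\bar w|=o(1)$ by (17). Splitting the rows as $2+3$ and the columns as $2+1$, we factor

$$D\Phi(x)=\begin{pmatrix}A_0&d\\A_1&w\end{pmatrix}=\begin{pmatrix}A_0&0\\A_1&I\end{pmatrix}\begin{pmatrix}I&0\\0&w'\end{pmatrix}\begin{pmatrix}I&A_0^{-1}d\\0&1\end{pmatrix}=:Y_1A'Y_2,$$

where $w'=w-A_1A_0^{-1}d$. By (16) and (17), both $Y_1$ and $Y_2$ equal $I+o(1)$, and $w'=\bar w+O(\varepsilon r)$. In particular,

$$\sigma_3(D\Phi(x))=(1+o(1))|\bar w|\ge c_0r .$$

Thus (15) holds at this radius, and $\tau(x)=T(D\Phi(x))$.

In the integral $AW(A)=\int|Av|^{-4}Av\otimes v\,d\nu$ with $A=D\Phi(x)$, substitute $\tilde v=Y_2v/|Y_2v|$. The Jacobian is $1+o(1)$, so

$$AW(A)=A'W(A')+o(1)\int|A'\tilde v|^{-3}d\nu=A'W(A')+\frac{o(1)}{|w'|}.$$

The matrix $A'W(A')$ is block diagonal. Its upper block is $O(\log(1/|w'|))$, and its lower block is

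$$w'\int_0^1\frac{t^2\,dt}{(1-t^2+t^2|w'|^2)^2}=(1+o(1))\frac{w'}{2|w'|^2}.$$

Consequently,

$$\tau(x)=\frac{(0,\bar w)\otimes e_3}{2|\bar w|^2}+\frac{o(1)}{\mu_1r}.\tag{18}$$

In dimension three $N=-|x|/(8\pi)$. Differentiating $P$ with respect to $s=\log(1/r)$ gives

$$\frac{dP_{jk}}{ds}=\frac{\varepsilon r}2\sum_i\int\big(\delta_{ij}\omega_k+\delta_{ik}\omega_j+\delta_{jk}\omega_i-3\omega_i\omega_j\omega_k\big)\,\tau_i(r\omega)\,d\nu(\omega).$$

The coefficient $\mu_1$ is the third component of $P_{13}$, and $\mu_2$ is the fifth component of $P_{33}$. For $i=3$, the corresponding kernels are $\omega_1(1-3\omega_3^2)$ and $3\omega_3(1-\omega_3^2)$. Since $\omega_3$ is uniformly distributed on $[-1,1]$, inserting (18) yields

$$\frac{d\mu_i}{ds}=\frac{\varepsilon}{4\mu_1}\Big(f_i(\mu_2/\mu_1)+o(1)\Big),\qquad i=1,2.\tag{19}$$

For small $r_0$ and $\varepsilon$, the three properties of $f_1,f_2$ show that this velocity points strictly into $\mathcal C$ along each of its three sides. Fix such an $r_0$, and then decrease $\varepsilon$ so that $\varepsilon|\log r_0|$ is small. At $r=r_0$ the pair $(\mu_1,\mu_2)$ is close to the interior point $(1,2)$ of $\mathcal C$. It can therefore never reach the boundary as $r$ decreases. This proves (15) at all radii.

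*Step 5: conclusion.* By (15), the map $\Phi$ solves (13), and $F(D\Phi)\le C|x|^{-2}$ is integrable. By (14) and scaling, $|W(D\phi(x))|\le C\varepsilon\kappa|x|^{-2}$. Thus (12) holds for small $\varepsilon$, and Proposition 3 gives part 1.

Part 2 follows from (15) and the form of $D\Phi(0)$. If $m=3$, then (19) gives $d(\mu_1^2)/ds\ge c\varepsilon$, and part 3 follows from (16). ∎

**Surfaces in three latent dimensions.** For $l=3$ a cross-cap is forced by topology.

**Proposition 4 (sharpness of $l\ge4$ in Theorem 2).** *For $m=2$ and $l=3$, there is a minimizer on a Euclidean disc that is not a $C^1$ immersion.*

*Proof.* Use the scaling from Theorem 4 and the boundary values of $\Phi_0$. Since $D^2\Phi_0$ is constant, minimizing the loss amounts to minimizing

$$\int_{B_1}|D^2u|^2+\varepsilon\,\Gamma(D\Phi_0+Du)\,dx,\qquad u\in H^2_0(B_1;\mathbb R^3).$$

For $m=2$ we have $F=1/(\sigma_1\sigma_2)$, so $F(D\Phi_0)\le C/|x|$ is integrable. A minimizer $u$ exists by the direct method, using Rellich's theorem and Fatou's lemma. Comparison with zero gives $\|u\|_{H^2}^2\le C\varepsilon$.

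Suppose that $\Phi_0+u$ is a $C^1$ immersion. By Fubini's theorem and the Sobolev inequality on a circle, $|Du|\le C\sqrt\varepsilon$ on some circle $\partial B_r$ with $\frac12<r<1$. For small $\varepsilon$, the loops $D\Phi_0$ and $D\Phi_0+Du$ on this circle are homotopic among injective $3\times2$ matrices. That space is homotopy equivalent to $SO(3)$.

The second loop is contractible, because it extends over $B_r$. The first has columns $(1,z,0)$ and $(0,y,2z)$. It is homotopic to one full rotation about the first axis, which generates $\pi_1(SO(3))$. This is a contradiction. ∎

**Optimality of the Hölder exponent.** In high dimensions the whole differential can vanish, at the rate allowed by Theorem 1.

**Proposition 5 (sharpness of $C^{1,1/2}$).** *For all sufficiently large $m$ and all $l\ge m$, there is a minimizer on a Euclidean ball with $|\phi(x)|\sim h_0|x|^{3/2}$ as $x\to0$, where $h_0>0$. It is not $C^{1,\alpha}$ for any $\alpha>\frac12$.*

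*Proof.* Let $\phi(x)=f(r)x/r$ with $r=|x|$. The radial and tangential eigenvalues of $W(D\phi)$ are $w_1(f',f/r)$ and $w_2(f',f/r)$, where

$$w_i(p,q)=\int v_i^2\big(p^2v_1^2+q^2(1-v_1^2)\big)^{-2}d\nu .$$

With $\mathcal Df=f''+\frac{m-1}rf'-\frac{m-1}{r^2}f$, equation (11) becomes

$$\kappa\mathcal D^2f+r^{1-m}\big(r^{m-1}w_1f'\big)'-\tfrac{m-1}{r^2}\,w_2f=\tfrac1m\mathcal Df .$$

Put $f=r^{3/2}h(\log r)$ and multiply by $r^{5/2}$. The left-hand side becomes autonomous in $h$. The right-hand side becomes $\varrho=r^2$ times a linear expression in $h,h',h''$. Adding the equation $\varrho'=2\varrho$ gives an autonomous system for $(h,h',h'',h''',\varrho)$, smooth near each point $(h_0,0,0,0,0)$ with $h_0>0$. Such a point is an equilibrium if

$$\tfrac34\kappa\big(m+\tfrac12\big)\big(m-\tfrac32\big)=h_0^{-4}\Big[\tfrac32\big(m-\tfrac52\big)\bar w_1-(m-1)\bar w_2\Big],\qquad\bar w_i=w_i(\tfrac32,1).$$

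From $1-\frac52v_1^2\le(1+\frac54v_1^2)^{-2}\le1$ we get $\bar w_i=m^{-1}+O(m^{-2})$. The bracket therefore tends to $\frac12$. For large $m$ an equilibrium exists, with $h_0^{-4}\sim\frac32\kappa m^2$.

The local unstable manifold of this equilibrium is tangent to the generalized eigenspaces with positive real part, and its orbits converge to the equilibrium in backward time [Ke67]. The coordinate $\varrho$ is a left eigenvector of the linearization with eigenvalue $2$, so it does not vanish on this tangent space. Hence there is such an orbit with $\varrho>0$. After a shift of time, $\varrho=r^2$ along it.

This gives a solution of (11) on a punctured ball, with finite loss and the stated asymptotics. As $r\to0$, the eigenvalues of $r^2W(D\phi)$ tend to $h_0^{-4}\bar w_i\sim\frac32\kappa m$. Thus (12) holds on a small ball when $m$ is large. Test functions vanishing near the origin are dense in $H_0^2$ for $m\ge5$, so (11) holds across the origin. Proposition 3 now applies. ∎

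**Loss of a dimension on closed manifolds.** The restriction $m\le5$ in Theorem 3 is also necessary.

**Proposition 6 (collapse for $m\ge6$).** *Let $m\ge6$, $l\ge2m-2$ and $M=(\mathbb R/2\pi\mathbb Z)^{m-1}\times\mathbb R/2\pi\delta\mathbb Z$. If $\delta$ is small in terms of $m,a,b$, then every minimizer is independent of $x_m$. In particular, $\Sigma=M$.*

*Proof.* Let $\phi=t(e^{ix_1},\dots,e^{ix_{m-1}})$ and write $v=(v',v_m)$. Then $W(D\phi)=t^{-4}\operatorname{diag}(s_1,\dots,s_1,s_2)$, where

$$s_1=\tfrac1{m-1}\int|v'|^{-2}d\nu,\qquad s_2=\int v_m^2|v'|^{-4}d\nu .$$

Both are finite because $m\ge6$. Choose $t$ with $t^{-4}s_1=\kappa+\frac1m$. The Fourier symbol of $\mathcal Q-\mathcal W$ at $k=(k',k_m)\in\mathbb Z^{m-1}\times\delta^{-1}\mathbb Z$ is

$$\kappa\big(|k|^4-|k'|^2\big)+\big(\tfrac1m-t^{-4}s_2\big)k_m^2\ \ge\ \kappa\big(|k'|^4-|k'|^2\big)+k_m^2\big(\kappa k_m^2-t^{-4}s_2\big).$$

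It vanishes at the frequencies of $\phi$, so (11) holds. For small $\delta$ it is nonnegative, and it is positive whenever $k_m\ne0$. By Proposition 3, $\phi$ is a minimizer, and any other minimizer differs from it only by modes with $k_m=0$. ∎
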